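# The complexity of quasi-Nash equilibria in minimum-cost network interdiction games

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum-cost interdiction game studied by Hao and Pang (Math. Program. 180:33–73, 2020), several interdictors remove arc capacity in order to raise the shipping cost of a common agent. We ask how hard it is to compute a first-order solution, or quasi-Nash equilibrium, of this game. With nonnegative linear interdiction costs and one budget constraint per interdictor, the problem is shown to be PLS-complete. It remains so for a single interdictor on an acyclic network. It also remains so on a series of stages of parallel arcs, when each interdictor has two arcs and the agent's marginal cost in each stage has at most three possible levels. Three levels are needed: with two, a polynomial-time algorithm solves the series case, provided that interdictions add up and cannot exceed the arc capacities, as is true of the hard series instances. Consequently, unless PLS ⊆ PPAD, the game has no polynomial-time linear complementarity formulation that meets the usual copositivity condition for Lemke's method and all of whose solutions yield quasi-Nash equilibria.

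**Keywords** Network interdiction · Quasi-Nash equilibrium · Local search · PLS-completeness · Linear complementarity

**Mathematics Subject Classification** 90C33 · 90C60 · 91A68

## 1 Introduction

Games among several interdictors of one network were introduced by Sreekumaran et al. [16]. Hao and Pang [7] placed the variants that reduce capacities in a class of bilevel games whose objectives contain the value function of a linear program. These objectives are neither convex nor differentiable. Hao and Pang therefore adopted a directional-derivative version of the quasi-Nash equilibrium (QNE) of [12]. They convexified the game by turning the dual variables into additional players, and solved the resulting *pull-out game* by Lemke's method. Their computations concern the minimum-cost game with budgeted interdictors, whose complexity they do not address. How much easier does this game become when only first-order conditions are required?

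Earlier work does not settle the question. Results on network interdiction [19] and on worst-case flow costs under interval capacities [14] concern global optima. For general bilevel linear programs, both recognizing [18] and finding [13] a local optimum are NP-hard. In the present game, however, the search for a QNE belongs to the local search class PLS of [8]. For smooth objectives, finding approximate first-order points belongs to the presumably smaller class CLS = PPAD ∩ PLS [6], where PPAD [11] is the class associated with complementary pivoting. Finally, PLS-hardness proofs for pure equilibria, such as [5], rely on deviations of finite size. Infinitesimal deviations are much weaker, because interdiction reinforces itself: removing capacity raises the marginal cost at the place attacked, which attracts further interdiction.

We show that finding a QNE of the game with nonnegative linear costs and individual budgets is nevertheless PLS-complete, even with one interdictor. We also locate the onset of hardness for series networks in which interdictions add up and cannot exceed the capacities. With two levels of marginal cost per stage, self-reinforcement yields a polynomial-time algorithm. With three levels, the problem is PLS-complete.

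Our reduction starts from local maximum cut [15]. Two of its ingredients come from the local search literature [4,9,15]: circuits with geometrically decreasing weights, and light signals that resolve ties among heavy variables. The amplifiers and the three-stage ring that overcome self-reinforcement are the new parts. The counting step in the algorithm is in the spirit of Beck and Fiala [2].

Section 2 defines the game and proves membership in PLS. Section 3 gives the algorithm for two levels. Section 4 introduces a discrete model and embeds it in the game, and Sect. 5 proves its hardness. Section 6 draws the consequences for complementarity methods, and Sect. 7 concludes.

*Notation* Superscripts label interdictors, and $t_+\triangleq\max(t,0)$. All data are rational and encoded in binary.

## 2 Game formulation

A network $(\mathcal N,\mathcal A)$, possibly with parallel arcs, has unit costs $c_a\ge0$, initial capacities $u_a^0>0$ and net supplies $\xi_i$. Interdictor $f\in\{1,\dots,F\}$ acts on a set of arcs $\mathcal A_f$ and has the strategy set

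$$X^f\triangleq\Big\{x^f\in\mathbb R_+^{\mathcal A_f}\ \Big|\ \sum_{a\in\mathcal A_f}b_a^fx_a^f\le B_f\Big\},\qquad b^f_a>0,\ B_f>0 .$$

Let $\mathbf X\triangleq\prod_fX^f$. The remaining capacities have either the *sum form* or the *max form*:

$$u_a(x)=\Big(u_a^0-\sum_{f:\,a\in\mathcal A_f}x_a^f\Big)_+\qquad\text{or}\qquad u_a(x)=\Big(u_a^0-\max_{f:\,a\in\mathcal A_f}x_a^f\Big)_+ .$$

An arc in no $\mathcal A_f$ is *protected* and keeps its capacity. We assume that the supplies can be routed on protected arcs alone. The agent's minimum cost is then finite, and by duality it equals

$$\psi(x)=\max_{\mu}\Big\{\sum_{i\in\mathcal N}\xi_i\mu_i-\sum_{a=(i,j)\in\mathcal A}u_a(x)\,(\mu_i-\mu_j-c_a)_+\Big\}. \tag{1}$$

Interdictor $f$ minimizes $\theta_f(x)\triangleq(q^f)^Tx^f-\psi(x)$ over $X^f$, where $q^f\ge0$. This is problem (6) of [7] with linear interdiction costs, after division by the weight of $\psi$.

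### 2.1 Quasi-Nash equilibria and local search

**Definition 1** A tuple $x\in\mathbf X$ is a QNE if $\theta_f(\bullet,x^{-f})'(x^f;\hat x^f-x^f)\ge0$ for all $f$ and all $\hat x^f\in X^f$.

As the objectives are piecewise affine, the QNE are exactly the local Nash equilibria (see [7, Proposition 2]). The function

$$P(x)\triangleq\psi(x)-\sum_f(q^f)^Tx^f$$

is a potential in the sense of [10]; a similar observation for a common adversary appears in [16]. Thus $x$ is a QNE exactly when $P$ has no positive derivative along a feasible unilateral direction. In particular, a QNE exists.

A problem in PLS has solutions of polynomial length, together with polynomial-time procedures that give a first solution, evaluate a solution, and either improve it or declare it locally optimal.

**Proposition 1** *For either form of the capacities, computing a QNE is in PLS.*

*Proof* Obtain the polytope $\mathbf X_0$ from $\mathbf X$ by adding the constraints $\sum_fx_a^f\le u_a^0$ in the sum form, or $x_a^f\le u_a^0$ in the max form. Each $u_a$ is concave on $\mathbf X_0$, so $P$ is convex there by (1). The solutions of the local search are the vertices of $\mathbf X_0$, starting at $0$, and their values are given by $P$.

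Let $x$ be a vertex. For fixed $x^{-f}$, the section of $\mathbf X_0$ is a box cut by one budget constraint. Its feasible directions at $x^f$ are nonnegative combinations of feasible directions of the forms $\pm\mathbf e_a$ and $\mathbf e_a/b_a^f-\mathbf e_{a'}/b_{a'}^f$. To see this, match increases in spending with decreases until only one kind is left. For each $f$ and each such feasible direction, take the longest step within $\mathbf X_0$.

Suppose that some resulting point $x'$ has $P(x')>P(x)$. An optimal solution of (1) at $x'$ gives an affine minorant of $P$ on $\mathbf X_0$ that is exact at $x'$. (In the max form, also select a maximizing interdictor on each arc.) A vertex that maximizes this minorant improves on $x$.

Otherwise, convexity makes the derivative of $P$ nonpositive along all these directions, and hence along their nonnegative combinations. A unilateral direction feasible for $\mathbf X$ becomes feasible for $\mathbf X_0$ once its positive components on closed arcs are deleted. The deletion changes no capacity and raises no cost. So $x$ is a QNE. □

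### 2.2 Series networks

A *series network* has nodes $0,\dots,n$, and the agent ships $d>0$ units from $0$ to $n$. Its *stage* $j$ consists of parallel arcs from $j-1$ to $j$. The agent fills these arcs in order of cost, and the cost of the last arc used is the *price* of the stage.

Let $\underline p_j$ be the price without interdiction, and $\overline p_j$ the price when only protected arcs remain. The distinct arc costs of stage $j$ in $[\underline p_j,\overline p_j]$ are its *price levels*. The price is always one of these levels and is dual optimal, so

$$\psi(x)=\sum_{j=1}^n\ \max_{p\text{ a level of }j}\Big\{dp-\sum_{a\text{ in stage }j}u_a(x)(p-c_a)_+\Big\}. \tag{2}$$

We shall use the condition

$$\sum_{f:\,a\in\mathcal A_f}B_f/b_a^f\le u_a^0\qquad\text{for all }a\in\mathcal A, \tag{3}$$

which says that interdiction cannot exceed the capacity of an arc.

## 3 Series networks with two price levels

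**Theorem 1** *A QNE can be computed in polynomial time for every sum-form game on a series network that satisfies (3) and has at most two price levels per stage.*

*Proof* Call the $|\mathcal A_f|+1$ vertices of $X^f$ the *options* of $f$. Encode the choice of the lower or upper level in each stage by $t\in\{0,1\}^n$. By (2) and (3), $P=\max_tP_t$ on $\mathbf X$, where each $P_t$ is affine. At a tuple of options $(o_f)$,

$$P_t=\text{const}+\sum_f\big(\alpha_{o_f}+\rho_{o_f}t_{j(o_f)}\big)-\sum_jT_jt_j .$$

Here $j(o)$ is the stage that option $o$ attacks, $\rho_o\ge0$, and all coefficients are read off from (2). An option with $\rho_o=0$ is regarded as lying at no stage.

Given $t$, let $f$ *pick* the option $o_f(t)$ of largest *value* $\alpha_o+\rho_ot_{j(o)}$, with ties broken by a fixed order. Let $S_j(t)$ be the set of options picked at stage $j$, and put $y_j(t)\triangleq\sum_{o\in S_j(t)}\rho_o$. Lowering the other stages makes no competing option more valuable. Hence

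$$t'\le t\ \text{ and }\ t'_j=t_j\quad\Longrightarrow\quad S_j(t)\subseteq S_j(t'). \tag{4}$$

**Step 1.** Maintain a set $U$ of undecided stages, initially all of them. Let $t^-$ and $t^+$ extend the decided coordinates by zeros and by ones, respectively. If some $j\in U$ has $y_j(t^-)<T_j$, decide $t_j=0$. Otherwise, if some $j\in U$ has $y_j(t^+)>T_j$, decide $t_j=1$. Repeat until neither rule applies. By (4), the strict inequality that decides a stage holds for every later extension $t$.

At termination,

$$y_j(t^+)\le T_j\le y_j(t^-)\qquad\text{for all }j\in U. \tag{5}$$

Let $\Delta(o)$ be the value of $o$ at $t^+$ minus its value at $t^-$. Optimality of the picks gives $\Delta(o_f(t^+))\ge\Delta(o_f(t^-))$. If equality holds, both options are optimal at both points, so they coincide by the tie-breaking rule. Moreover,

$$\sum_f\Delta(o_f(t^\pm))=\sum_{j\in U}y_j(t^\pm).$$

It follows that (5) holds with equalities, and that each $f$ picks the same option at $t^-$ and $t^+$. Call this its *home* option, and put $S_j^*\triangleq S_j(t^+)$.

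Now let $t$ be any extension and let $j\in U$. By (4), $S_j(t)\supseteq S_j^*$ if $t_j=1$, and $S_j(t)\subseteq S_j^*$ if $t_j=0$. Call $j$ *tied* if $y_j(t)=T_j$, or equivalently $S_j(t)=S_j^*$. At the tuple picked under $t$, the active pieces $P_{t'}$ of $P$ are therefore exactly those for which $t'$ differs from $t$ only at tied stages.

**Step 2.** Start with $t=t^+$. While a change of at most two tied coordinates alters some pick, make that change.

Consider an interdictor who is away from home. Neither its current option nor its home option lies at a tied stage, since that would give $S_j(t)\ne S_j^*$. Both values survive the next change, so the interdictor stays away. Furthermore, an option picked away from home has the same value as at $t^+$, because its stage has $t_j=1$ if it belongs to $U$. Each later switch thus moves the interdictor upward in its ranking of the options at $t^+$. Hence Step 2 ends after at most $\sum_f|\mathcal A_f|$ changes.

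A comparison of two options involves at most two stages. So the final picks maximize every active piece of $P$ in each interdictor's variables. The directional derivative of $P$ is the largest derivative of an active piece, and the picks therefore form a QNE. □

## 4 Level systems

The hardness proof uses a discrete model of stages that compete for budgets.

**Definition 2** A *level system* consists of stages and links. Stage $j$ has $K_j\in\{2,3\}$ *levels* $p_{j,1}<\dots<p_{j,K_j}$ and *thresholds* $T_{j,1}<\dots<T_{j,K_j-1}$. We put $T_{j,0}=-\infty$ and $T_{j,K_j}=\infty$. A *state* $\mu$ assigns a level to each stage.

A *link* $(i,j;w,\delta)$ joins distinct stages and has weight $w>0$. It *pays* $w$ to $j$ if $\mu_j>\mu_i+\delta$, and to $i$ otherwise. The *load* of a stage is the total paid to it. A state is *stable* if, whenever $\mu_j=p_{j,k}$, the load of $j$ lies in $[T_{j,k-1},T_{j,k}]$.

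### 4.1 Realization by interdiction games

We use two classes of games. In both, $q^f=0$, all $b_a^f=1$, and no arc has two interdictors, so the sum and max forms coincide.

- **Class I.** The network is a series network satisfying (3), with at most three price levels per stage. Every interdictor has two arcs.
- **Class II.** The network is acyclic, and there is one interdictor.

**Proposition 2** *Given a level system, one can construct in polynomial time a game of either class such that every QNE yields a stable state in polynomial time.*

*Proof* Increase each $\delta$ slightly, so that no payment changes and $\mu_j=\mu_i+\delta$ never occurs. A link $(i,j;w,\delta)$ is then equivalent to $(j,i;w,-\delta)$. We may thus number the stages $1,\dots,n$ and assume $i<j$ for every link $e=(i,j;w_e,\delta_e)$.

Let $H_j$ be a convex function with slope $p_{j,k}$ on $[T_{j,k-1},T_{j,k}]$. On the box $0\le s_e\le w_e$, define

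$$y_j(s)\triangleq\sum_{e\text{ enters }j}s_e+\sum_{e\text{ leaves }j}(w_e-s_e),\qquad \Phi(s)\triangleq\sum_jH_j(y_j(s))-\sum_e\delta_es_e .$$

Call $s$ *stationary* if $\Phi$ has a nonpositive derivative along every feasible coordinate direction. Given such an $s$, choose $\mu_j=p_{j,k}$ with $y_j(s)\in[T_{j,k-1},T_{j,k}]$. The nonzero numbers $\mu_j-\mu_i-\delta_e$ form a subgradient of $\Phi$ at $s$. Stationarity forces $s_e=w_e$ where this number is positive, and $s_e=0$ where it is negative. So $y_j(s)$ is the load of $j$, and $\mu$ is stable. It remains to obtain a stationary $s$ from a QNE.

Put

$$R\triangleq1+\max|\delta_e|+2\max|p_{j,k}|,\qquad D\triangleq\sum_ew_e,\qquad d\triangleq1+D+\max|T_{j,k}|,$$

where the last maximum is over the finite thresholds. A *tariff* for $j$ with base $L\ge R$ and offset $m\in[d-D,d]$ consists of $K_j$ parallel protected arcs with costs $L+p_{j,k}$. For $k<K_j$, the first $k$ of them have total capacity $m+T_{j,k}$. The last has capacity $2d$. For $0\le y\le D$, sending $m+y$ units through the tariff costs $Ly+H_j(y)$ plus a constant.

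*Class I.* The agent ships $d$ units. Stage $j$ contains a tariff with base $R$ and offset $d-D_j$, where $D_j$ is the total weight of the links at $j$. Link $e$ becomes an interdictor with budget $w_e$ and two arcs of capacity $w_e$. One lies in stage $j$ and costs $(\delta_e)_+$. The other lies in stage $i$ and costs $(-\delta_e)_+$.

These arcs are cheaper than all tariff arcs by at least $1$, and the agent always fills them. Hence all price levels are tariff costs, and every budget is exhausted at a QNE. Let $s_e$ be the amount that $e$ removes in stage $j$. When the budgets are exhausted, the tariff of $j$ carries $d-D_j+y_j(s)$ units. Since $\sum_jy_j(s)=D$, we get $\psi=\Phi(s)+\text{const}$. So a QNE gives a stationary $s$.

*Class II.* A root supplies nodes $0,1,\dots,n$, each with demand $d$. Node $j\ge1$ is fed from the root by a tariff with base $2jR$ and offset $d-\sum_{e\text{ enters }j}w_e$. Link $e$ becomes an arc from $i$ to $j$ with capacity $w_e$ and cost $2(j-i)R-R+\delta_e>0$. Node $0$ is fed by two arcs of capacity $d$: an arc $a_0$ of cost $0$, and a protected arc of cost $R$. The interdictor has budget $d$ and acts on $a_0$ and on the link arcs.

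Any flows on the link arcs within their capacities extend to a feasible flow. Raising the flow on $e$ changes the cost at a rate $-R+\delta_e+p_{i,k}-p_{j,k'}<0$, so the agent fills all link arcs. With $s_e\triangleq\min(x_e,w_e)$, it follows that

$$\psi(x)=\Phi(s)+R\Big(x_{a_0}+\sum_es_e\Big)+\text{const}.$$

At a QNE the budget is exhausted and no $x_e$ exceeds $w_e$, since otherwise the surplus could be moved profitably to $a_0$. Thus $x_{a_0}=d-\sum_es_e>0$. Every small feasible change of one $s_e$ can then be compensated on $a_0$. So $s$ is stationary. □

### 4.2 Gates and amplifiers

Suppose that certain *core* stages have all their levels within $1/8$ of $0$ or $1$. The *bit* $\sigma_v$ of a core stage $v$ is the integer nearest to $\mu_v$.

A *device* for a Boolean function $g(\sigma)$ is a set of new stages and links, attached to the core stages that it reads, with an output stage $z$. It has *swing* $V$ and *rating* $I$ if

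$$\mu_z=Vg(\sigma)$$

in every stable state, whenever the only further links at its stages are links at $z$ of total weight at most $I$. Its *draw* is the total weight of its links at core stages.

The next lemma shows that a device can have a large swing, or a large rating together with a negligible draw.

**Lemma 1** *Let $g$ be given by a circuit of $S$ NOR gates of fan-in at most two. Let $I>0$, and let $\kappa\ge1$ be an integer. In time polynomial in $\kappa$ and the input length, one can construct devices for $g$ with rating $I$ and*

*(a) swing at least $2$ and draw at most $6^6(6S)^SI$;*

*(b) swing $8^{-\kappa}/4$ and draw at most $(5/7)^\kappa(6S)^SI$.*

*The devices do not depend on the exact levels of the core stages.*

*Proof* We describe three components. Each has an output $z'$ that may receive an additional load in $[0,J]$.

*Gate.* Give $z'$ the levels $0$ and $V'\le1/2$. Join each of its $r$ inputs $z$ to it by a link $(z,z';3J,\delta)$. For a core input take $\delta=-1/4$. For an input with levels $0$ and $V>V'$ take $\delta=-(V-V')/2$. At either level of $z'$, the link pays $z'$ exactly when the input bit is $0$. The threshold $3J(r-\frac12)$ makes $z'$ compute the NOR of its inputs.

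*Swing amplifier.* Suppose that $\mu_z\in\{0,V\}$. Give $z'$ the levels $0,\frac34V,\frac32V$ and the thresholds $\frac32J,\frac92J$. Add the links

$$(z,z';3J,-V/8),\qquad(z,z';3J,5V/8).$$

At the three levels of $z'$, they pay it $3J,6J,6J$ if $\mu_z=0$, and $0,0,3J$ if $\mu_z=V$. Only the top level can be stable in the first case, and only the bottom level in the second. This component inverts the bit, multiplies the swing by $3/2$, and places weight $6J$ on $z$.

*Rating amplifier.* Suppose that $\mu_z\in\{0,V\}$, and put $h\triangleq J/14$. An intermediate stage $z''$ has levels $0,V/4,V/2$ and thresholds $9h,17h$. The output $z'$ has levels $0,V/8$ and threshold $15h$. Add the links

$$(z,z'';10h,-V/4),\qquad(z'',z';8h,-V/16),\qquad(z'',z';8h,-5V/16).$$

Their payments do not depend on $\mu_{z'}$. If $\mu_z=0$, the loads of $z''$ at its three levels are $10h,18h,26h$, so it is at the top. Then $z'$ has load at most $14h$, and $\mu_{z'}=0$. If $\mu_z=V$, the loads of $z''$ are $0,8h,16h$, so it is at the bottom. Then $z'$ has load at least $16h$, and $\mu_{z'}=V/8$. This component copies the bit and places weight only $5J/7$ on $z$.

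Number the gates of the circuit in topological order, with the output last. Give gate $k$ the swing $\frac12-\frac k{4S}$ and the rating $(6S)^{S-k}J$. At most $2S$ links lead from gate $k$ to later gates, each of weight at most $3(6S)^{S-k-1}J$, so the ratings are respected. By induction on $k$, we obtain a device with swing $1/4$, rating $J$ and draw at most $(6S)^SJ$.

For (a), take $J=6^6I$ and append six swing amplifiers. For (b), take $J=(5/7)^\kappa I$ and append $\kappa$ rating amplifiers. □

## 5 Hardness with three levels

Consider a graph with positive integer edge weights $\omega_{ij}$ and a bit $\sigma_i$ at each vertex. Vertex $k$ is *improving* if flipping its bit increases the weight of the cut, that is, if

$$(1-2\sigma_k)\sum_{l\sim k}\omega_{kl}\big(\tfrac12-\sigma_l\big)\ge\tfrac12 . \tag{6}$$

Finding bits with no improving vertex is PLS-complete [15]. Let $k(\sigma)$ be the first improving vertex, if there is one.

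### 5.1 The construction

Each vertex becomes a *vertex stage* with levels $0,1-\varepsilon,1+\varepsilon$. Each edge $ij$ with $i<j$ receives three *ring stages* $v_1,v_2,v_3$ with levels $-\varepsilon,\varepsilon,1$. These are the core stages. Their thresholds and the number $\varepsilon\le1/8$ are fixed in Step 3.

**Step 1: biases.** The ring stages of edge $ij$ have the biases

$$(\beta_{v_1},\beta_{v_2},\beta_{v_3})\triangleq\begin{cases}(-3,3,-3)&\text{if }k(\sigma)=i\text{ and }\sigma_j=0,\\(-3,-3,3)&\text{if }k(\sigma)=j\text{ and }\sigma_i=1,\\(1,-3,-1)&\text{otherwise.}\end{cases}$$

For each ring stage $v$ and each $m\in\{-2,\dots,3\}$, take a device from Lemma 1(a), with rating $1$, for the predicate $\beta_v<m$. Join its output $z$ to $v$ by the link $(z,v;1,-1/2)$. In a stable state these six links pay $v$ exactly $\beta_v+3$. The devices read only vertex stages. Let $C$ be their total draw.

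**Step 2: core links.** Let $N$ be the least even integer with $N\ge2C+4$. For edge $ij$, put $W=W_{ij}\triangleq N\omega_{ij}$ and add the links

$$(i,v_1;W,0),\qquad(j,v_2;W,0),\qquad(j,v_3;W,0),$$

$$(v_2,v_1;W+2,0),\qquad(v_3,v_2;W-2,0),\qquad(v_1,v_3;W,0).$$

The last three are the *ring links*. Each pays the stage listed first when both ends are at level $1$.

The *nominal load* $Y_v(\sigma)$ of a core stage $v$ is the total weight of the core links joining it to stages with bit $0$. For a ring stage, add $\beta_v+3$. Add also the weight of the ring link that lists $v$ first, if both its ends have bit $1$.

For a ring stage, let $\tau_v$ be $3$ plus the weights of its two ring links. For a vertex stage, let

$$\tau_k\triangleq\tfrac12\sum_{l>k}W_{kl}+\tfrac32\sum_{l<k}W_{lk},$$

where the sums are over the neighbors of $k$. Define the *excess* $E_v\triangleq Y_v-\tau_v$. If $r_1,r_2,r_3$ are the bits of the ring of edge $ij$, then

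$$\begin{aligned}E_{v_1}&=W(1-\sigma_i)+\beta_{v_1}-(W+2)r_2-Wr_3(1-r_1),\\E_{v_2}&=W(1-\sigma_j)+\beta_{v_2}-(W-2)r_3-(W+2)r_1(1-r_2),\\E_{v_3}&=W(1-\sigma_j)+\beta_{v_3}-Wr_1-(W-2)r_2(1-r_3).\end{aligned} \tag{7}$$

The same edge contributes

$$W(\tfrac12-r_1)\ \text{ to }E_i\qquad\text{and}\qquad W(\tfrac12-r_2-r_3)\ \text{ to }E_j. \tag{8}$$

Put $\eta_v\triangleq1$ for ring stages and $\eta_v\triangleq N/2$ for vertex stages. Call $v$ *violated* if $(1-2\sigma_v)E_v\ge\eta_v$. This is a polynomial-time predicate of the core bits, and it does not involve $\varepsilon$.

**Step 3: control.** Choose $M$ so that $M/2$ exceeds every $\tau_v$, and exceeds by more than $1$ the total weight of all links introduced so far. Order the core stages. For a vertex stage $v$, let $g_v=1$ exactly when $v$ is the first violated stage. For a ring stage $v$, let $g_v=0$ exactly when $v$ is the first violated stage.

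For each $g_v$, take a device from Lemma 1(b) with rating $M$ and output $z_v$. Use a common $\kappa$ for which the total draw of these devices is at most $1/2$; a polynomially bounded $\kappa$ suffices. Define $\varepsilon$ by letting their common swing be $4\varepsilon$. The system is completed as follows.

| Stage $v$ | Levels | Thresholds | Control link |
|---|---|---|---|
| vertex | $0,\ 1-\varepsilon,\ 1+\varepsilon$ | $\tau_v,\ M/2$ | $(z_v,v;M,1-2\varepsilon)$ |
| ring | $-\varepsilon,\ \varepsilon,\ 1$ | $M/2,\ M+\tau_v$ | $(z_v,v;M,-2\varepsilon)$ |

The construction takes polynomial time, and every device is used within its rating.

### 5.2 Stable states

**Lemma 2** *In a stable state, no core stage is violated.*

*Proof* Let $L_v<M/2$ be the load of a core stage $v$ apart from its control link. Say that $v$ is *selected* if it is the first violated stage. There are four cases.

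- *Selected vertex stage.* The control link never pays $v$, which excludes the level $1+\varepsilon$. So $\mu_v\in\{0,1-\varepsilon\}$.
- *Other vertex stage.* The control link pays $v$ at its upper two levels, which excludes $1-\varepsilon$. So $\mu_v\in\{0,1+\varepsilon\}$.
- *Selected ring stage.* The control link always pays $v$, which excludes $-\varepsilon$. So $\mu_v\in\{\varepsilon,1\}$.
- *Other ring stage.* The control link pays $v$ only at level $1$, which excludes $\varepsilon$. So $\mu_v\in\{-\varepsilon,1\}$.

Suppose that $v$ is selected. Then it lies strictly above each core neighbor with bit $0$. It lies strictly below each core neighbor with bit $1$, unless both are ring stages at level $1$. Hence the core links, together with the six bias links if $v$ is a ring stage, pay it exactly $Y_v$.

The links that read $v$ add at most $1/2$ for a ring stage, and at most $C+1/2$ for a vertex stage. Thus

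$$Y_v\le L_v<Y_v+\eta_v .$$

If $\sigma_v=0$, stability gives $L_v\le\tau_v$, so $E_v\le0$. If $\sigma_v=1$, it gives $L_v\ge\tau_v$, so $E_v>-\eta_v$. In neither case is $v$ violated, a contradiction. □

The purpose of the ring is to show the improving vertex the bit of its neighbor.

**Lemma 3** *Suppose that no ring stage of edge $ij$ is violated. If $k(\sigma)=i$, then $r_1=\sigma_j$. If $k(\sigma)=j$, then $r_2+r_3=\sigma_i$.*

*Proof* The excesses in (7) are integers. So a positive excess forces the bit $1$, and a negative excess forces the bit $0$.

*Case 1: $k(\sigma)=i$ and $\sigma_j=0$.* Suppose that $r_1=1$. Then $r_2=0$, as otherwise $E_{v_1}\le-5$. Next, $E_{v_3}=-3$ gives $r_3=0$. Now $E_{v_2}=1$, which contradicts $r_2=0$. Hence $r_1=0$.

*Case 2: $k(\sigma)=j$ and $\sigma_i=1$.* Here $E_{v_1}\le-3$, so $r_1=0$. If $\sigma_j=1$, then $E_{v_2}\le-3$ gives $r_2=0$, and $E_{v_3}=3$ gives $r_3=1$. If $\sigma_j=0$, then $E_{v_3}\ge5$ gives $r_3=1$, and $E_{v_2}=-1$ gives $r_2=0$.

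*Case 3: either $k(\sigma)=i$ and $\sigma_j=1$, or $k(\sigma)=j$ and $\sigma_i=0$.* It suffices to show that $r=(1,0,0)$. If $\sigma_j=1$, then $E_{v_2}$ and $E_{v_3}$ are negative, so $r_2=r_3=0$ and $E_{v_1}\ge1$. Otherwise $\sigma_i=\sigma_j=0$, and every other pattern is excluded:

| Pattern | Contradiction |
|---|---|
| $r_1=r_2=1$ | $E_{v_1}=-1$ |
| $r_2=r_3=1$ | $E_{v_2}=-1$ |
| $r_3=r_1=1$ | $E_{v_3}=-1$ |
| $r=(0,1,0)$ | $E_{v_3}=1$ |
| $r_1=r_2=0$ | $E_{v_1}\ge1$ |

This completes the proof. □

**Theorem 2** *Computing a QNE of the game of Sect. 2 is PLS-complete, for either form of the capacities. It remains PLS-complete within Class I and within Class II.*

*Proof* Membership is Proposition 1. By Proposition 2, it suffices to show that a stable state of the above system has no improving vertex. Suppose that $k=k(\sigma)$ exists. Lemmas 2 and 3, together with (8), give

$$E_k=N\sum_{l\sim k}\omega_{kl}\big(\tfrac12-\sigma_l\big).$$

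By (6), stage $k$ is violated. This contradicts Lemma 2. □

Class I satisfies every hypothesis of Theorem 1 except the bound of two price levels. That bound therefore cannot be raised, unless all problems in PLS are solvable in polynomial time.

**Remark 1** The experiments in [7] also use quadratic interdiction costs with identity Hessian. Hardness persists when $\frac12\|x^f\|^2$ is added to each objective in either class. Indeed, every improving direction used in Proposition 2 gains at a rate bounded below by a positive rational of polynomial length. The quadratic term changes that rate by at most $2d$. It suffices to multiply all arc costs by a large enough factor.

## 6 Consequences for linear complementarity formulations

For the sum form, an equilibrium of the pull-out game of [7] consists of a tuple $x$ and, for each $f$, a dual optimal solution at $x$ with capacity multipliers $\lambda^f$, such that

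$$x^f\ \text{ minimizes }\ (q^f)^Tx^f+\sum_a\lambda_a^fu_a(x^f,x^{-f})\ \text{ over }X^f.$$

This tests $x^f$ against one optimal multiplier, whereas a directional derivative takes all of them into account.

**Example 1** Two units are shipped over three parallel arcs with costs $0,1,3$ and capacities $2,1,2$. One interdictor removes $x\in[0,2]$ from the first arc at cost $2x$. Its objective is $\theta(x)=\min(x,2-x)$. At $x=1$ the multiplier $2$ on the first arc is dual optimal, and it makes the pulled-out objective constant. So $x=1$ gives a pull-out equilibrium, although it maximizes $\theta$ and is not a QNE. The singleton hypothesis of [7, Proposition 4(b)] holds here, because $-u_a=0-(2-x)_+$. That statement thus needs a further assumption, such as uniqueness of the optimal multipliers. □

**Remark 2** Passing from a given pull-out equilibrium to a QNE is itself PLS-hard. Append to a Class I game from Proposition 2 a stage of zero-cost arcs: a protected arc of capacity $d$, and an arc of capacity $w_e$ for each interdictor $e$. If all budgets are spent there, exactly $d$ units of capacity remain in that stage. Every nonnegative price for it is then dual optimal, and a large price gives a pull-out equilibrium. A QNE spends nothing on the new stage, so it is a QNE of the original game.

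The analysis of Lemke's method in [7] rests on the following sufficient condition from [3, Theorem 4.4.13] for the linear complementarity problem (LCP) $0\le\mathbf z\perp\mathbf q+\mathbf{Mz}\ge0$:

$$\mathbf M\text{ is copositive, and }\quad[\,0\le\mathbf z\perp\mathbf{Mz}\ge0\,]\ \Rightarrow\ \mathbf q^T\mathbf z\ge0. \tag{9}$$

One might hope to close the gap in Example 1 with a different LCP of this kind.

**Corollary 1** *Suppose that the games of Class I, or those of Class II, can be mapped in polynomial time to rational LCPs satisfying (9), and that every rational solution of such an LCP can be mapped in polynomial time to a QNE. Then PLS ⊆ PPAD, and hence PLS = CLS.*

*Proof* We recall the standard argument that solving these LCPs is in PPAD (see [1,11]). Perturb $\mathbf q$ lexicographically by a positive vector, which preserves (9). The almost complementary feasible bases of $\mathbf w=\mathbf q+z_0\mathbf 1+\mathbf{Mz}$ form paths and cycles with a locally computable orientation [17]. Finding an endpoint other than the primary ray is therefore in PPAD. Such an endpoint is a solution or a secondary ray.

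Suppose that a secondary ray starts at $(\mathbf w,z_0,\mathbf z)$ with $z_0>0$ and has direction $(\tilde{\mathbf w},\tilde z_0,\tilde{\mathbf z})\ge0$. Then $\tilde{\mathbf z}\ne0$, since otherwise the ray is the primary one. From $\tilde{\mathbf z}^T\tilde{\mathbf w}=0$ and copositivity we get

$$\tilde z_0=0,\qquad0\le\tilde{\mathbf z}\perp\mathbf M\tilde{\mathbf z}\ge0,\qquad(\mathbf M+\mathbf M^T)\tilde{\mathbf z}\ge0 .$$

By (9),

$$0=\tilde{\mathbf z}^T\mathbf w+\mathbf z^T\tilde{\mathbf w}=\mathbf q^T\tilde{\mathbf z}+z_0\mathbf 1^T\tilde{\mathbf z}+\mathbf z^T(\mathbf M+\mathbf M^T)\tilde{\mathbf z}>0,$$

which is impossible. So every such endpoint solves the LCP and yields a QNE. Theorem 2 gives PLS ⊆ PPAD, and the last assertion follows from CLS = PPAD ∩ PLS [6]. □

## 7 Conclusion

For budgeted minimum-cost interdiction with nonnegative linear costs, finding a first-order equilibrium is as hard as general local search. This holds with one interdictor on an acyclic network, and with many interdictors on a series network. For sum-form series games satisfying (3), hardness begins exactly at three price levels per stage.

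These are worst-case statements. The reduction uses costs and capacities of exponentially different sizes, and we do not know whether both are necessary. We also leave open the complexity of finding a pull-out equilibrium, and the two-level case in the max form or without (3).
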